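# Assignment under random distributional shifts: a proxy must explain half of the variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term outcomes are often predicted in order to assign people to locations. Bansak, Paulson and Rothenhäusler showed that, under random distribution shift, a *hybrid* predictor turns any informative short-term proxy into a lower mean-squared error. We determine how much of this guarantee carries over to the assignment. We take the shift at each of $L$ locations to be exactly Dirichlet and, as in their model, leave the dependence between locations unrestricted. For small shifts we find the minimax regret, with its exact leading constant as $L$ grows. If the proxy explains a fraction $R^2\le 1/2$ of the outcome variance, no rule improves on ignoring it, to leading order. Above $1/2$, the factor $1-R^2$ that governs prediction error is replaced by $4R^2(1-R^2)$. Assigning by the hybrid predictions never attains this constant, but an explicit entropy-regularized rule does. The same threshold appears with two locations, where we find the exact exponent in the trade-off between benefit and harm.

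## 1 INTRODUCTION

An agency that places refugees cares about employment several years after arrival. By the time this outcome has been recorded for one cohort, the labor market has changed. More recent cohorts have only short-term outcomes.

Bansak, Paulson and Rothenhäusler (2023), henceforth BPR, model the changes between cohorts as random. They compare a *standard* predictor, fitted on the old cohort, with a *hybrid* predictor, which also uses the proxy outcomes of the recent cohort. Their main theorem shows that the hybrid removes a fraction $R^2$ of the squared error caused by the shift between these cohorts, however the shifts are correlated across covariate values.

BPR stress that what ultimately matters is the resulting assignment, which they evaluate empirically. For assignments, the correlation between shifts matters a great deal. An assignment compares locations, and a proxy that tracks economy-wide movements may be misleading about differences between locations. We therefore ask: how strong must a proxy be before *any* rule can use it to guarantee better assignments?

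### 1.1 Contributions

**Lower bounds.** Theorem 1 gives a lower bound on the regret of every assignment rule, with a phase transition at $R^2=1/2$. Theorem 2 shows that with two locations, a rule that risks harm at most $\varepsilon$ can gain only $\varepsilon^{\min\{1,\,2(1-R^2)\}+o(1)}$ under independent shifts, and that this rate is attained. Theorem 3 shows that the obstruction remains when all locations are driven by one random reweighting of the population.

**A matching rule.** We construct a rule that attains the minimax constant under arbitrary capacity constraints. For many comparable locations with independent shifts, it also keeps the full leading-order gain of the hybrid.

## 2 RELATED WORK

**Random distribution shift.** The model, the predictors and the assignment problem are taken from BPR, who build on Jeong and Rothenhäusler (2022) and Bansak et al. (2018). Recent work on random shifts treats estimation, inference and prediction (Jin and Rothenhäusler, 2026; Zhang and Rothenhäusler, 2026; Wilkins-Reeves et al., 2026). We know of no earlier minimax result for assignment in this model.

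**Surrogate outcomes.** A treatment can improve a surrogate and worsen the outcome (Chen et al., 2007). Surrogate-based rules can be worse than random assignment (arXiv:2512.00405), and Liu et al. (2026) construct surrogates that are robust to the unknown coupling of potential outcomes. Our examples belong to this family. The difference is that our bounds apply to every rule and are sharp in the strength of the proxy.

**Decisions under unknown dependence.** The closest work is on robust use of information. De Oliveira et al. (2021) show that ignoring sources can be optimal when their correlation is unknown. They assume that the law of each signal given the *entire* state is known. Kiyani et al. (2025) characterize maximin responses to partially calibrated forecasts, given the joint law of the forecasts. In our problem neither law is known, and we use minimax regret (Manski, 2004).

**Pessimism and selection bias.** Our rule combines three known ideas: maximizing a lower confidence bound (Jin et al., 2021), falling back on a baseline (Thomas et al., 2015), and bounding selection bias by entropy (Russo and Zou, 2016). The sharp constant comes from charging the entropy and the observed and unobserved shifts to one common budget.

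## 3 SETUP

### 3.1 Preliminaries

There are periods $-2,-1,0$, finitely many strata $x$ with fixed weights $w_x$ summing to one, and $L\ge2$ locations $j$. A *cell* is a pair $c=(x,j)$. In cell $c$ and period $t$, the proxy $Y_1$ and the real outcome $Y_2$ have law $P_t(\cdot|c)$ on a finite set $\mathcal Y_1\times\mathcal Y_2$.

The planner knows the *baselines* $P_c=P_{-2}(\cdot|c)$ and observes the $Y_1$-marginal of $P_{-1}(\cdot|c)$ in every cell. As in BPR's main results, there is no sampling error. The target is $\tau_c=\mathbb E_0[Y_2|c]$.

An assignment is an array $z_{xj}\ge0$ with $\sum_jz_{xj}=1$. It must lie in a given compact convex set $\mathcal Z$, which encodes capacities. Convexity accounts for randomization. Write
$$\langle z,f\rangle=\sum_{x,j}w_xz_{xj}f_{xj},\qquad H(z)=-\sum_{x,j}w_xz_{xj}\log z_{xj}.$$
A *rule* is a measurable map from the observations to $\mathcal Z$. All maximizers below are chosen measurably.

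### 3.2 Alternative approaches

Let $g_c(y_1)=\mathbb E_{-2}[Y_2|Y_1=y_1,c]$. BPR's standard and hybrid predictors are
$$\tau^A_c=\mathbb E_{-2}[Y_2|c],\qquad \tau^C_c=\mathbb E_{-1}[g_c(Y_1)|c].$$
The standard rule $z^A$ is a fixed maximizer of $\langle z,\tau^A\rangle$, and the hybrid rule $z^C$ maximizes $\langle z,\tau^C\rangle$. We compare a rule with the best assignment in hindsight and with the standard rule:
$$\mathrm{Reg}(z)=\mathbb E\max_{z'\in\mathcal Z}\langle z'-z,\tau\rangle,\qquad \mathrm{Gain}(z)=\mathbb E\langle z-z^A,\tau\rangle .$$

### 3.3 Why better predictions may not help

**Example 1 (Aptitude and match).** Each person has a general aptitude $Z$ and a match quality $\xi_j$ with each location, all independent fair signs. The short-term outcome at $j$ is $Z+\xi_j$. The long-term outcome is $Z$ at most locations and $\xi_j$ at an unknown minority.

Both kinds of location have the same baseline, with $R^2=1/2$. When the population shifts, the proxies reveal where match quality has improved. They do not reveal where match quality matters in the long run. Hindsight can exploit the minority, and the planner cannot.

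## 4 ASSIGNMENTS UNDER DISTRIBUTION SHIFT

Fix $\sigma>0$, $R\in(0,1)$ and $\kappa_{-2},\kappa_{-1}\in(0,1)$, all known to the planner.

**Assumption 1 (Proxy strength).** Under each $P_c$, we have $\operatorname{Var}(g_c(Y_1))\le R^2\sigma^2$ and $\operatorname{Var}(Y_2-g_c(Y_1))\le(1-R^2)\sigma^2$.

**Assumption 2 (Dirichlet shifts).** Let $\alpha_t=1/\kappa_t-1$. For each $c$, $P_{-1}(\cdot|c)\sim\mathrm{Dir}(\alpha_{-2}P_c)$. Conditionally on $P_{-1}$ in all cells, $P_0(\cdot|c)\sim\mathrm{Dir}(\alpha_{-1}P_{-1}(\cdot|c))$.

An *environment* is any joint law satisfying Assumption 2. Every environment satisfies BPR's centering and symmetry assumptions, so our lower bounds hold in their model. Dirichlet shifts are favorable to the hybrid: $\tau^C_c$ is exactly the conditional mean of $\tau_c$ given the observations from cell $c$.

A problem is *homogeneous* if there is one stratum, $\mathcal Z$ is the simplex, and all locations have the same baseline $P$, which satisfies Assumption 1 with equalities.

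Put $\ell=\sqrt{2\log L}$ and
$$a^2=\kappa_{-2}R^2\sigma^2,\quad b^2=\kappa_{-2}(1-R^2)\sigma^2,\quad d^2=\kappa_{-1}\sigma^2,\quad s^2=a^2+b^2+d^2 .$$
With $m_c=\mathbb E_{-1}[Y_2|c]$, define the observed, hidden and future shifts $U,V,W$ by
$$\tau^C=\tau^A+aU,\qquad m=\tau^C+bV,\qquad \tau=m+dW .$$
In a homogeneous problem, BPR's theorem says that $\mathrm{MSE}(\tau^A)\approx s^2$ and $\mathrm{MSE}(\tau^C)\approx b^2+d^2$.

**The guarded rule.** Let $r^2=2\log L+2\log(2+\log L)+4$. Maximize
$$\Phi_\gamma(z)=\langle z,\tau^C\rangle-\gamma\big(r^2-2H(z)-\langle z,U^2\rangle\big)-\frac{b^2}{4\gamma}$$
over $z\in\mathcal Z$ and $0<\gamma\le s$. The rule $z^\star$ uses the maximizing assignment if the maximum exceeds $\langle z^A,\tau^A\rangle$, and uses $z^A$ otherwise. For fixed $\gamma$, this is an entropy-regularized linear program.

Finally, define
$$h(R^2)=\begin{cases}1,&R^2\le 1/2,\\ 4R^2(1-R^2),&R^2>1/2,\end{cases}$$
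and
$$\Psi_A=s,\qquad \Psi_C=\sqrt{b^2+d^2}+b,\qquad \Psi_\star=\sigma\sqrt{\kappa_{-1}+\kappa_{-2}\,h(R^2)} .$$

**Theorem 1 (Minimax regret).** *There is a universal constant $K$ such that the following holds for every problem satisfying Assumption 1, once $\kappa_{-2}$ and $\kappa_{-1}$ are small enough.*

*(a) In every environment,*
$$\mathrm{Reg}(z^A)\le\Psi_A\ell+Ks,\qquad \mathrm{Reg}(z^C)\le\Psi_C\ell+Ks,\qquad \mathrm{Reg}(z^\star)\le\Psi_\star\ell+Ks .$$

*(b) If the problem is homogeneous, then every rule $z$ satisfies*
$$\sup_{\text{environments}}\mathrm{Reg}(z)\ \ge\ \Psi_\star\ell-Ks .$$
*For $z^A$ and $z^C$, this holds with $\Psi_A$ and $\Psi_C$, respectively, in place of $\Psi_\star$. In some environment, $\mathrm{Gain}(z^C)\le-b\ell+Ks$.*

*(c) In every environment, $\mathrm{Gain}(z^\star)\ge-3s$. In a homogeneous problem with independent locations, $\mathrm{Gain}(z^\star)\ge a\ell-Ks\log(2+\log L)$, and no rule gains more than $a\ell+Ks$.*

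All proofs are in Appendix A. How small the shifts must be may depend on the number of cells and on the baselines. It does not depend on $\mathcal Z$, and it is unchanged if a constant is added to the outcome in each cell. The upper bounds therefore cover baseline differences of any size, including those comparable to $s$.

The lower bounds hold for every baseline $P$ of the given strength. They also hold with binding capacities. Take $L$ equally weighted strata, let $\mathcal Z$ be the doubly stochastic arrays, and give cell $(x,j)$ the shift of location $j-x$ modulo $L$. This reproduces the homogeneous problem.

### 4.1 Comparison of the approaches

**Prediction versus assignment.** With independent cells, the regret coefficient of the hybrid is at most its root mean-squared error, $\sigma\sqrt{\kappa_{-1}+\kappa_{-2}(1-R^2)}$ to leading order. Unknown dependence replaces $1-R^2$ by $h(R^2)$, even for the best rule. For $R^2\le1/2$ we have $\Psi_\star=\Psi_A$, so discarding the recent cohort is minimax to leading order. Just above the threshold, the improvement $1-h(R^2)=(2R^2-1)^2$ is only quadratic.

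**$z^A$ versus $z^C$.** For equally strong shifts, $\Psi_C>\Psi_A$ exactly when $R^2<7/8$. As an illustration, take $R^2=0.625$, the unconditional value that BPR report for their asylum data. The hybrid then lowers the mean-squared error by 31% and raises the worst-case regret coefficient by 26%. No rule lowers that coefficient by more than 1.6%.

**$z^C$ versus $z^\star$.** We have $\Psi_\star<\Psi_C$ for all $R\in(0,1)$. The guarded rule uses the fact that $U^2+V^2$ rarely exceeds $2\log L$ by much at any location, whatever the dependence. A large observed shift therefore leaves little room for a hidden one. Spreading the assignment over many locations leaves less room still.

### 4.2 Two locations

Consider a homogeneous problem with $L=2$ and a family of rules indexed by the shift strengths. As these tend to zero, define
$$\text{benefit}=\limsup\frac{\mathrm{Gain}\text{ with independent locations}}{\sigma\sqrt{\kappa_{-2}}},\qquad \text{harm}=\limsup\ \sup_{\text{environments}}\frac{-\mathrm{Gain}}{\sigma\sqrt{\kappa_{-2}}}.$$
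Let $B(\varepsilon)$ be the supremum of the benefit over families with harm at most $\varepsilon$.

**Theorem 2 (Benefit versus harm).** *As $\varepsilon\to0$,*
$$B(\varepsilon)=\varepsilon^{\min\{1,\;2(1-R^2)\}+o(1)} .$$
*If $R^2<1/2$, then $B(\varepsilon)\le\varepsilon R/(\sqrt{1-R^2}-R)$ for all $\varepsilon>0$.*

Below the threshold, nothing improves by more than a constant factor on using the hybrid with a small probability. Above it, a cautious rule can make the ratio of benefit to harm arbitrarily large.

### 4.3 One shift of the whole population

One might suspect that these bounds need contrived dependence, so we now restrict it. In a homogeneous problem, let $\Pi$ be a joint law of the potential outcomes $(Y_1(j),Y_2(j))_{j\le L}$ under which each pair has law $P$. Draw
$$\Pi_{-1}\sim\mathrm{Dir}(\alpha_{-2}\Pi),\qquad \Pi_0\,|\,\Pi_{-1}\sim\mathrm{Dir}(\alpha_{-1}\Pi_{-1}),$$
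and let $P_t(\cdot|j)$ be the marginals. This is an environment, which we call a *population environment*. Its only unknown is $\Pi$, which the baselines do not identify.

**Theorem 3 (Population shifts).**

*(a) For every $\sigma$ and $R$, there is a baseline $P$ with the following property. For every $L\ge2$ and small enough shifts, every rule has regret at least $s\sqrt{h(R^2)}\,\ell-Ks$ in some population environment.*

*(b) Let $P$ have full support, and fix any $L\ge2$ and any $\kappa_{-2},\kappa_{-1}$. If a rule has nonnegative gain for every $\Pi$ of full support, then it has zero gain for every such $\Pi$.*

For $R^2\le1/2$, part (a) shows that the standard rule remains minimax to leading order in this smaller model. Part (b) involves no approximation. The hybrid has positive gain when $\Pi$ is the product law, so it has negative gain for some other $\Pi$, however close $R^2$ is to one.

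## 5 CONCLUSIONS, LIMITATIONS, AND BROADER IMPACT

Under random shifts, every informative proxy improves prediction. Only a proxy that explains more than half of the variance improves the leading term of the worst-case assignment regret.

Theorems 1, 2 and 3(a) concern small shifts. The bounds in Theorem 1 match up to $O(s)$, which may matter for moderate $L$. We do not treat sampling error or unknown shift strengths. For population environments with $R^2>1/2$, our constants match only when $\kappa_{-1}/\kappa_{-2}\to0$.

These worst-case results are consistent with BPR's theorems and with their empirical gains. In particular, if $P_t(y_2|y_1,c)$ is invariant, as in their second theorem, then $V=0$ and the hybrid rule is optimal. Without such knowledge, an agency needs evidence on how shifts co-move across locations before it treats better predictions as a guarantee of better placements.

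## A PROOFS

Throughout, $O(\cdot)$ hides universal constants. The notation $o(\cdot)$ refers to $\kappa_{-2},\kappa_{-1}\to0$ in a fixed problem, uniformly over environments and rules. We write $Q(f)=\sum_yQ(y)f(y)$. Since $\mathbb E[\tau|P_{-1}]=m$, every rule satisfies $\mathbb E\langle z,\tau\rangle=\mathbb E\langle z,m\rangle$.

We use the following standard facts.

- **Dirichlet laws** (Ferguson, 1973). A vector $Q\sim\mathrm{Dir}(\alpha P)$ is a normalized vector of independent gamma variables. Hence its image under any map is Dirichlet with the image parameter. A marginal of $Q$ is independent of the corresponding conditionals, whose means are the conditionals of $P$. The vector $\sqrt{\alpha+1}(Q-P)$ has covariance $\operatorname{diag}(P)-PP^\top$. It is asymptotically normal as $\alpha\to\infty$, also when $P$ varies and converges to a limit with the same support.
- **Normal maxima.** The expected maximum of $L$ centered normal variables with variances at most one is at most $\ell$, under any dependence. The expected maximum $e_k$ of $k$ independent standard normals satisfies (Cramér, 1946, §28.6)
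$$e_k=\sqrt{2\log k}-O\!\left(\frac{\log(2+\log k)}{\sqrt{1+\log k}}\right).$$
In particular, $e_k\ge\ell-O(1)$ whenever $k\ge L/\ell$, because $\ell^2-2\log\ell\ge(\ell-1)^2$.

Note also that $1<\ell\le L$.

### A.1 Gaussian approximation

A *Gaussian environment* is a joint law of $(G_c,\tilde W_c)_c$ with two properties. Each $G_c$ is centered normal with covariance $\operatorname{diag}(P_c)-P_cP_c^\top$. Each $\tilde W_c$ is centered normal with variance $\operatorname{Var}_{P_c}(Y_2)/\sigma^2$ and is independent of the whole array $G$. Joint normality across cells is not required. Put
$$\tilde U_c=\frac{G_c(g_c)}{\sigma R},\qquad \tilde V_c=\frac{G_c(Y_2-g_c)}{\sigma\sqrt{1-R^2}} .$$
For each $c$, the variables $\tilde U_c,\tilde V_c,\tilde W_c$ are independent centered normals with variances at most one.

**Lemma 1.** *Every environment can be coupled with a Gaussian environment, and every Gaussian environment with an environment, so that:*

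1. *with probability $1-o(1)$, $P_{-1}(\cdot|c)=P_c+\sqrt{\kappa_{-2}}\,G_c$ for all $c$;*
2. *$U-\tilde U$ and $V-\tilde V$ are $o(1)$ in $L^2$, and $W-\tilde W$ is $o(1)$ in $L^1$;*
3. *each $\tilde W_c$ is independent of $\mathcal F=\sigma(P_{-1},G)$.*

*The couplings preserve independence across cells.*

*Proof.* By Stirling's formula, the density of $(P_{-1}(\cdot|c)-P_c)/\sqrt{\kappa_{-2}}$ on its supporting subspace converges pointwise to that of $G_c$. Scheffé's lemma gives convergence in total variation. Given either array, generate the other cell by cell from the maximal couplings, using fresh randomness. A union bound gives property 1.

Let $E$ be the exceptional event. The variables $U_c$ and $\tilde U_c$ agree off $E$ and have equal second moments. Hence $\mathbb E[U_c^2;E]=\mathbb E[\tilde U_c^2;E]=o(1)$. The same argument applies to $V_c$.

Given $P_{-1}(\cdot|c)=P'$, couple $Q\sim\mathrm{Dir}(\alpha_{-1}P')$ with $\tilde W_c$ through the quantile coupling of $(Q-P')(Y_2)/d$ and $\tilde W_c$. As $P'\to P_c$ and $\kappa_{-1}\to0$, their $L^1$ distance tends to zero, by asymptotic normality and bounded second moments. This distance is also bounded uniformly in $P'$.

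Whichever of $P_0(\cdot|c)$ and $\tilde W_c$ is already defined has the correct conditional law given $\mathcal F$. Generate the other from this coupling. This gives property 3, and bounded convergence completes property 2. ∎

In a Gaussian environment, set $m=\tau^A+a\tilde U+b\tilde V$ and $\tau=m+d\tilde W$. The rule observes the $Y_1$-marginals of $P_c+\sqrt{\kappa_{-2}}G_c$, and is extended arbitrarily to signed inputs. For a homogeneous problem, Lemma 1 and Cauchy–Schwarz show that passing between the two models changes regrets by $o(s)$ and gains by $o(\sigma\sqrt{\kappa_{-2}})$. In Sections A.3 and A.4 we therefore work in Gaussian environments and drop the tildes.

To construct such an environment, it suffices to give a joint law of pairs $(U_j,V_j)$, each standard normal in $\mathbb R^2$. We complete it with independent $W_j$ and independent residuals $G_j^\perp$ from the regression of $G_j$ on $(U_j,V_j)$. The $Y_1$-marginal of $G_j$ is uncorrelated with $V_j$, so it is a function of $(U_j,G_j^\perp)$. After averaging over $G^\perp$, **any rule becomes a function of $U$ alone**, the same function in all environments constructed in this way.

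### A.2 Proof of Theorem 1(a) and (c)

Let $\zeta$ maximize $\langle\cdot,\tau\rangle$ over $\mathcal Z$. The definitions of $z^A$ and $z^C$ give
$$\mathrm{Reg}(z^A)\le\mathbb E\langle\zeta,aU+bV+dW\rangle,\qquad \mathrm{Reg}(z^C)\le\mathbb E\langle\zeta,bV+dW\rangle+\mathbb E\langle z^C,-bV\rangle .$$
Bound each stratum's contribution by a maximum over locations. By Lemma 1, the right-hand sides are at most $\Psi_A\ell+o(s)$ and $\Psi_C\ell+o(s)$. It remains to analyze $z^\star$.

**Step 1: a common budget.** Let
$$\Delta=\sum_xw_x\Big(2\log\sum_je^{(U_{xj}^2+V_{xj}^2)/2}-r^2\Big)_+ .$$
The Gibbs variational inequality gives, simultaneously for all $z$,
$$\langle z,V^2\rangle\le r^2-2H(z)-\langle z,U^2\rangle+\Delta. \tag{1}$$

We claim that $\mathbb E\Delta\le2$ for small shifts. The log-sum-exp function is Lipschitz, so replacing $(U,V)$ by $(\tilde U,\tilde V)$ changes $\mathbb E\Delta$ by $o(1)$. Put $n=1+\log L$, $\theta=n/(n+1)$ and
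$$T_x=\frac{1-\theta}{L}\sum_je^{\theta(\tilde U_{xj}^2+\tilde V_{xj}^2)/2},$$
so that $\mathbb ET_x\le1$. Since $\sum_j y_j\le(\sum_j y_j^\theta)^{1/\theta}$ for $y_j\ge0$,
$$2\log\sum_je^{(\tilde U_{xj}^2+\tilde V_{xj}^2)/2}\le 2\Big(1+\frac1n\Big)\big(\log L+\log(n+1)\big)+\frac2\theta\log T_x\le r^2+\frac{4T_x}{e}.$$
The last step uses $\log L\le n$, $\log(n+1)\le n$ and $\log T_x\le T_x/e$. As $4/e<2$, the claim follows.

**Step 2: the value of $z^\star$.** From $|bV|\le\gamma V^2+b^2/(4\gamma)$ and (1), for $0<\gamma\le s$,
$$|\langle z,bV\rangle|\le\gamma\big(r^2-2H(z)-\langle z,U^2\rangle\big)+\frac{b^2}{4\gamma}+s\Delta. \tag{2}$$
In particular, $\langle z,m\rangle\ge\Phi_\gamma(z)-s\Delta$. Let
$$M=\max\Big\{\langle z^A,\tau^A\rangle,\ \max_{z,\gamma}\Phi_\gamma(z)\Big\}.$$
In both branches of the rule, $\langle z^\star,m\rangle\ge M-s\Delta-\langle z^A,|m-\tau^A|\rangle$. Since $\mathbb E|m_c-\tau_c^A|\le s$,
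$$\mathbb E\langle z^\star,\tau\rangle\ge\mathbb EM-3s. \tag{3}$$
This proves $\mathrm{Gain}(z^\star)\ge-3s$.

**Step 3: the value of hindsight.** Let $\bar z=\mathbb E[\zeta|\mathcal F]\in\mathcal Z$. For $u>0$ and $\bar z_c>0$, Jensen's inequality, $\zeta_c\le1$ and property 3 of Lemma 1 give
$$\exp\Big(\frac{u\,\mathbb E[\zeta_c\tilde W_c|\mathcal F]}{\bar z_c}\Big)\le\frac{\mathbb E[\zeta_ce^{u\tilde W_c}|\mathcal F]}{\bar z_c}\le\frac{e^{u^2/2}}{\bar z_c}.$$
Taking logarithms and summing yields $\mathbb E[\langle\zeta,\tilde W\rangle|\mathcal F]\le u/2+H(\bar z)/u$. For any $\beta>0$, the choice $u=d/(2\beta)$ gives
$$\mathbb E\langle\zeta,\tau\rangle\le\mathbb E\big[\langle\bar z,m\rangle+2\beta H(\bar z)\big]+\frac{d^2}{4\beta}+o(s). \tag{4}$$

**Step 4: comparison.** Set
$$\lambda=\min\{1,2(1-R^2)\},\qquad \beta=\frac{\Psi_\star}{2r},\qquad \gamma=\frac{\beta}{2-\lambda}\le s .$$
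Substitution shows that $\lambda^2a^2+(2-\lambda)^2b^2+d^2=\Psi_\star^2$. By the definition of $M$,
$$M\ge\lambda\langle\bar z,\tau^A\rangle+(1-\lambda)\Phi_\gamma(\bar z).$$
Combine this with (2) at $\bar z$. The entropy terms cancel because $(2-\lambda)\gamma=\beta$, leaving
$$\begin{aligned}\langle\bar z,m\rangle+2\beta H(\bar z)-M&\le\langle\bar z,\lambda aU-\beta U^2\rangle+\beta r^2+\frac{(2-\lambda)^2b^2}{4\beta}+s\Delta\\&\le\beta r^2+\frac{\lambda^2a^2+(2-\lambda)^2b^2}{4\beta}+s\Delta .\end{aligned}$$
With (3) and (4), we obtain
$$\mathrm{Reg}(z^\star)\le\beta r^2+\frac{\Psi_\star^2}{4\beta}+5s+o(s)=\Psi_\star r+5s+o(s).$$
Since $r=\ell+O(1)$ and $\Psi_\star\le s$, part (a) follows.

**Step 5: independent locations.** In a homogeneous problem, evaluate $\Phi_s$ at the point mass on the largest $U_j$. By (3), Lemma 1 and Jensen's inequality,
$$\mathrm{Gain}(z^\star)\ge ae_L-s(r^2-e_L^2)-O(s)\ge a\ell-O\big(s\log(2+\log L)\big).$$
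With independent locations, $\tau^C$ is the conditional mean of $\tau$ given all observations. So no rule gains more than $a\,\mathbb E\max_jU_j\le a\ell+o(s)$. ∎

### A.3 Proof of Theorem 1(b)

Center the outcome so that $\tau^A=0$. Then $\mathrm{Reg}(z)=\mathbb E\max_j\tau_j-\mathrm{Gain}(z)$. With independent locations, $\mathrm{Reg}(z^A)=se_L$, which proves the bound for $z^A$.

For the other bounds, let $Z,\xi_1,\dots,\xi_L$ be independent standard normals. Independently, let $J$ be a uniformly random set of $k$ locations, and put $p=k/L$. Let $\chi_j=1$ on $J$ and $\chi_j=-1$ elsewhere. For $t\in(0,1)$ and $\bar t=\sqrt{1-t^2}$, define
$$U_j=\bar tZ+t\xi_j,\qquad V_j=\chi_j(\bar t\xi_j-tZ). \tag{5}$$
Given $J$, each pair is standard normal in $\mathbb R^2$, so this defines a Gaussian environment. In it,
$$\tau_j=(a\bar t-\chi_jbt)Z+(at+\chi_jb\bar t)\xi_j+dW_j .$$
Maximizing only over $J$ gives
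$$\mathbb E\max_j\tau_j\ge e_k\sqrt{(at+b\bar t)^2+d^2}. \tag{6}$$

A rule is a function of $(Z,\xi)$, which is independent of $J$. We may therefore replace $\chi_j$ by its mean $2p-1$ when computing the gain. The $Z$ term then has mean zero, since $\sum_jz_j=1$. Thus
$$\mathrm{Gain}(z)=\big(at+(2p-1)b\bar t\big)\,\mathbb E\langle z,\xi\rangle,\qquad |\mathbb E\langle z,\xi\rangle|\le\ell. \tag{7}$$

**All rules.** Take $t=\min\{R,\sqrt{1-R^2}\}$. Then $at\le b\bar t$ and $(at+b\bar t)^2=\kappa_{-2}\sigma^2h(R^2)$. Put
$$p_0=\frac12\Big(1-\frac{at}{b\bar t}\Big)\in[0,1/2),\qquad k=\big\lceil L\max\{p_0,1/\ell\}\big\rceil .$$
The coefficient in (7) equals $2b\bar t(p-p_0)$, and $0\le p-p_0\le2/\ell$. So every rule has gain at most $4b$. By (6), $\mathbb E\max_j\tau_j\ge\Psi_\star\ell-O(s)$, which proves the minimax bound.

**The hybrid rule.** Take $t=1/\ell$ and $k=\lceil L/\ell\rceil$. The hybrid selects the largest $\xi_j$, so (7) gives
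$$\mathrm{Gain}(z^C)=\big(-b+O(s/\ell)\big)e_L=-b\ell+O(s).$$
By (6), $\mathbb E\max_j\tau_j\ge\sqrt{b^2+d^2}\,\ell-O(s)$. Subtracting gives the remaining claim. ∎

### A.4 Proof of Theorem 2

Center the outcome and divide by $\sigma\sqrt{\kappa_{-2}}$, so that $a=R$ and $b=\sqrt{1-R^2}$. Write $\delta=z_1-1/2$ and $D=(U_1-U_2)/2$. The gain is $\mathbb E[\delta(m_1-m_2)]$. With independent locations it equals $2a\,\mathbb E[\delta D]$. By Section A.1, it suffices to prove bounds in the Gaussian model that are uniform over rules.

**Upper bounds.** All environments used here are invariant under exchanging the locations. We may therefore replace $\delta$ by its antisymmetric part, so that $\delta(u_1,u_2)=-\delta(u_2,u_1)$.

Use (5) with $\xi_2=-\xi_1$ and a common sign $\chi_1=\chi_2=\chi$. Then $D=t\xi_1$ and
$$m_1-m_2=2(a+\chi b\bar t/t)D. \tag{8}$$
Write $\mathbb E_t$ for expectation under the resulting law of $U$. At $t=1/\sqrt2$, this is the law of $U$ with independent locations.

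If $R^2<1/2$, take $t=1/\sqrt2$ and $\chi=-1$. By (8), the gain is $-(b-a)/a$ times the benefit. This proves the linear bound.

Now let $R^2\ge1/2$. Fix $t<b\le1/\sqrt2$, so that $b\bar t/t>a$. Let $\chi$ be an independent fair sign. On the event $\{\chi\,\delta(U)D<0\}$, keep the two pairs $(U_j,V_j)$. On its complement, replace the second pair by a copy of the first. The event is invariant under exchanging the locations, so each pair is still standard normal, and the new law is exchangeable. On the complement, $m_1=m_2$. Hence (8) gives
$$\text{harm}\ge(b\bar t/t-a)\,\mathbb E_t|\delta D|. \tag{9}$$

Under $\mathbb E_t$, the variables $D$ and $(U_1+U_2)/2$ are independent, with variances $t^2$ and $\bar t^2>1/2$. The likelihood ratio $\Lambda$ of the independent law of $U$ with respect to this law is therefore at most a constant times $\exp\{(1-2t^2)D^2/(2t^2)\}$. It follows that $\mathbb E_t[|D|\Lambda^{1/(1-\eta)}]<\infty$ for $0<\eta<2t^2$. By Hölder's inequality and (9),
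$$\text{benefit}\le2a\,\mathbb E_t[|\delta D|\Lambda]\le2a\big(\mathbb E_t|\delta D|\big)^\eta\big(\mathbb E_t[|D|\Lambda^{1/(1-\eta)}]\big)^{1-\eta}\le K_{R,t,\eta}\,\text{harm}^\eta .$$
Every $\eta\in(0,2b^2)$ is allowed for some $t<b$, which gives the upper bound.

**Attainment.** Using the hybrid with probability proportional to $\varepsilon$, and $z^A$ otherwise, shows that $B(\varepsilon)$ is at least of order $\varepsilon$.

For $R^2>1/2$, take $\delta=\frac12\operatorname{sign}(D)\mathbf 1\{|D|>T\}$. Its benefit is $ae^{-T^2}/\sqrt\pi$. A loss requires $|U_1-U_2|>2T$ and $|V_1-V_2|>2aT/b$. The two points $(U_j,V_j)$ are then more than $2T/b$ apart, so the larger of their norms $\rho_1,\rho_2$ exceeds $T/b$. The loss is at most this larger norm. In every environment, the expected loss is therefore at most
$$2\,\mathbb E[\rho_1;\rho_1>T/b]=\exp\{-(1+o(1))T^2/(2b^2)\}\qquad(T\to\infty).$$
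Choosing $T$ so that this bound equals $\varepsilon$ gives benefit $\varepsilon^{2b^2+o(1)}$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Let $\varrho=(2R^2-1)_+$ and $\omega^2=(1/(2R^2)-1)_+$. Let $Z,\eta_1,\dots,\eta_L$ be independent fair signs. Obtain each $\xi_j$ by multiplying $Z$ by a further independent sign of mean $\varrho$. For a set $J$ of $k=\lceil L/\ell\rceil$ locations, define $\Pi^J$ by
$$Y_1(j)=Z+\xi_j,\qquad Y_2(j)=\omega\eta_j+\begin{cases}\xi_j,&j\in J,\\ Z,&j\notin J.\end{cases}$$
The pair $(Z,\xi_j)$ is exchangeable. So all locations have the same baseline, which does not depend on $J$ or $L$, and $g(y_1)=y_1/2$. The outcome variance is $1+\omega^2$, and the explained fraction is $(1+\varrho)/(2+2\omega^2)=R^2$. By rescaling, we may assume $\sigma^2=1+\omega^2$.

Apply the two Dirichlet shifts to the law of the signs, obtaining $Q_{-1}$ and $Q_0$. Their images form the population environment of $\Pi^J$, and the observations do not depend on $J$. Averaging over a uniform $J$ replaces $m_j$ by
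$$(1-p)Q_{-1}(Z)+pQ_{-1}(\xi_j)+\omega Q_{-1}(\eta_j),\qquad p=k/L\le2/\ell .$$
The first term is common to all locations and has mean zero. The third contributes nothing, since flipping $\eta_j$ preserves the law of $Q_{-1}$ and the observations. The average gain of any rule is thus at most
$$p\,\mathbb E\max_jQ_{-1}(\xi_j)\le p\sqrt{\kappa_{-2}}\,(\ell+o(1))=O(s).$$

For $j\in J$, the variables $Y_2(j)-\varrho Z$ are centered and uncorrelated, with variance $1-\varrho^2+\omega^2=\sigma^2h(R^2)$. Apply Dirichlet asymptotic normality to the first shift, and conditionally to the second. It shows that the variables $Q_0(Y_2(j)-\varrho Z)/s$ converge jointly to independent $N(0,h(R^2))$ variables, with bounded second moments. Since $\mathbb EQ_0(Z)=0$,
$$\mathbb E\max_j\tau_j\ge s\sqrt{h(R^2)}\,e_k-o(s).$$
The claimed regret bound therefore holds on average over $J$, and hence for some $J$.

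**Part (b).** Center $Y_2$. Let $\mathcal C$ be the set of admissible $\Pi$ of full support, which is convex and relatively open. Write $\Gamma(\Pi)$ for the gain of the rule. It is the expectation of a fixed bounded function under the exponential family $\mathrm{Dir}(\alpha_{-2}\Pi)$, so it is real analytic on $\mathcal C$. It suffices to show that $\Gamma$ vanishes on a nonempty relatively open subset.

Let $\nu$ be the law under $\Pi$ of the proxy vector $y=(Y_1(j))_j$. Let $q\sim\mathrm{Dir}(\alpha_{-2}\nu)$ be its law under $\Pi_{-1}$. The rule is a function of $q$, which is independent of the conditionals of $\Pi_{-1}$. Hence
$$\Gamma(\Pi)=\sum_{j,y}\mathbb E[z_j\,q(y)]\,f_j(y),\qquad f_j(y)=\mathbb E_\Pi[Y_2(j)|y]. \tag{10}$$
So $\Gamma$ is affine on the set $\mathcal C_\nu$ of laws in $\mathcal C$ with a given $\nu$. This set is convex and relatively open, and $\Gamma\ge0$ on it. If $\Gamma$ vanishes at one of its points, it therefore vanishes on all of it.

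We now produce such points. Let $\mu^\circ$ be the law of $(y,y_2)$ obtained by drawing $y_2$ from its marginal under $P$, and then drawing $L$ conditionally independent proxies from $P(\cdot|y_2)$. It has full support. Call its $y$-marginal $\nu^\circ$. For any $\nu$ close enough to $\nu^\circ$ with the same one-dimensional marginals,
$$\mu(y,y_2)=\mu^\circ(y,y_2)+\frac{\nu(y)-\nu^\circ(y)}{|\mathcal Y_2|}$$
is a strictly positive law. Its $y$-marginal is $\nu$, and each proxy together with $y_2$ still has law $P$.

Draw $y\sim\nu$, and then draw $Y_2(1),\dots,Y_2(L)$ independently from $\mu(\cdot|y)$. This defines a point of $\mathcal C_\nu$ at which all $f_j$ equal one function $f$. Because $\sum_jz_j=1$, equation (10) gives $\Gamma=\sum_y\nu(y)f(y)=0$ there.

Thus $\Gamma$ vanishes at every $\Pi\in\mathcal C$ whose proxy law is close enough to $\nu^\circ$. These laws form a nonempty relatively open set, so $\Gamma\equiv0$ on $\mathcal C$. ∎
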